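# Recovering Hidden Graphs When the Colour Distributions Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

*A known shape hides among the edges;*
*the law that tints them, no one knows.*
*Where other edges hint at this one,*
*we ask what law the tints disclose.*

A random copy of a known graph $H$, with $m$ edges and density at most $1/2$, is hidden among $n$ nodes. Its edges draw colours from $P$ and the other pairs from $Q$. Both distributions are unknown. We compete with an oracle that knows them but loses a vanishing fraction of the pairs.

For every such $H$, one can output two copies, the better of which asymptotically matches the oracle's overlap with the truth. Two conditions are required. First, $m$ times the squared Hellinger distance between $P$ and $Q$ exceeds the complexity of the model class by a polylogarithmic factor. Second, the oracle's opinion of an edge depends on more than that edge's own colour.

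One copy suffices if $H$ has at most $n^2/\mathrm{polylog}\,n$ edges or is a block model with equal clusters. If such an $H$ is regular, both conditions can be dropped for up to $n/\mathrm{polylog}\,n$ colours. This covers perfect matchings, Hamiltonian cycles and any number of equal clusters, at every signal strength. Our estimators are not efficient, and we do not treat exact recovery.

## 1 Preliminary

Fix a graph $H$ on $n\ge3$ nodes with $m\geq 1$ edges. Put $N=\binom n2$ and $\rho=m/N$, and assume throughout that $\rho\le1/2$. Let $\mathcal X$ be the set of copies of $H$, viewed as 0/1 vectors indexed by pairs. Draw $X$ uniformly from $\mathcal X$.

Given $X$, each pair $e$ independently receives a colour $A_e$, with law $P$ if $X_e=1$ and law $Q$ otherwise. Colours may be discrete or continuous; all laws have densities with respect to one $\sigma$-finite measure. We write $W=(P,Q)$ and let $\mathbb P_W$ be the law of $A$. When $H$ is a union of equal cliques, this is the block model of [1] with equal clusters.

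An estimator returns a copy $\hat x\in\mathcal X$, and its *overlap* is
$$\mathrm{ov}(\hat x,W)=\mathbb E|\hat x\cap X|/m .$$
For a list of two copies, we take the larger intersection inside the expectation. Guessing gives overlap $\rho$, and overlap tending to $1$ is almost exact recovery. Let $\mathrm{ov}^*(W)$ be the best overlap of one copy in the oracle setting, where $W$ is known. Let $W^t$ be the model in which each colour is kept with probability $t$ and is otherwise replaced by a blank symbol.

The estimator knows only $H$ and a class $\mathcal W$ containing $W$. Three quantities govern the problem.

- **Signal.** $J(W)=m\,h^2(P,Q)$, where $h^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$.
- **Complexity.** $\mathcal C\ge1$ is any upper bound on $I(W;A\mid X)$ over finitely supported priors on $\mathcal W$. With $L$ colours, the counts are sufficient given $X$, so we may take $\mathcal C=2L\log(N+1)$.
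- **Anticorrelation.** $\alpha(H)=\rho-\min_{x,x'\in\mathcal X}|x\cap x'|/m$.

Clearly $\alpha\le\rho$. For equal clusters of size $s$, Cauchy–Schwarz gives $|x\cap x'|\ge(s^2-n)/2$. Hence $\alpha\le\min\{\rho,1/(s-1)\}\le(n-1)^{-1/2}$.

The aim of [1] was to carry oracle guarantees over to unknown $P,Q$. For block models, adaptive procedures appear in [2–6] under various regularity conditions. The closest is that of Xu, Jog and Loh [5], who attain the Rényi error rate for regular densities and diverging signal. These optimality proofs first determine the oracle's performance and then design an algorithm to match it. The thresholds for hidden matchings, Hamiltonian cycles and general subgraphs in [7–11] treat $P,Q$ as given. We prove a transfer theorem that needs no formula for the oracle's performance, so it also applies where that performance is unknown.

We borrow several ideas. Leave-one-out predictive laws underlie universal denoising with a known channel [12]. Differentiating information in the erasure rate is the area theorem of coding theory [13]. Bounding prediction error by $\mathcal C$ follows [14], and our concentration argument is the entropy method of [15]. The new step is that dependence between edges identifies the colour distributions well enough to recover the posterior, whatever $H$ is.

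Throughout, $0<\varepsilon\le1/\log n$. We write $f\lesssim g$, or $f=\tilde O(g)$ for signed $f$, if $|f|\le\varepsilon^{-c}g$ for a constant $c$. This absorbs constants and powers of $\log n$. The exponents $c$ never depend on the large constant $C$ in our theorems. We put
$$\phi(p,q)=(\sqrt p-\sqrt q)^2,\qquad \psi(x)=\frac{x^2}{1+|x|},$$
and use their elementary properties (Lemma 9.1) freely.

## 2 Recovery Under the Oracle Setting

Put $M=\rho P+(1-\rho)Q$ and $\Delta=P-Q$. Let $\pi_e=\Pr(X_e=1\mid A_{-e})$ and $u_e=\pi_e-\rho$. The law of $A_e$ given the other pairs, and the posterior probability of $e$, are
$$p_e=M+u_e\Delta,\qquad g_e=\frac{\pi_eP(A_e)}{p_e(A_e)}.$$
The posterior based on $A_e$ alone is $g^0_e=\rho P(A_e)/M(A_e)$.

The oracle maximizes $\langle g,x\rangle$ over $x\in\mathcal X$. Maximizing $\langle g',x\rangle$ for another vector $g'$ lowers the value of $\langle g,x\rangle$ by at most
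$$\sqrt{2m}\,\|g-g'\|_2. \tag{2.1}$$

For a law $R$ of $A$ with average one-pair marginal $M_R$, define the *total correlation* $T(R)=\mathrm{KL}(R\|M_R^{\otimes N})$. Write $T(W)=T(\mathbb P_W)$. It cannot increase when one Markov kernel is applied independently to every colour. For $0\le c\le1$, let $cW$ be the pair with marginal $M$ and difference $c\Delta$.

**Proposition 2.1.**

1. *The function $t\mapsto T(W^t)$ is increasing and convex, and vanishes at $0$. Its derivative is $N\,I(A_e;A^t_{-e})$, where $A^t$ is the blanked graph.*
2. *$T(cW)\le c\,T(W)$.*
3. *$T(W)=N\,I(X_e;A_e)-I(X;A)$, and $c_0J(W)\le N\,I(X_e;A_e)\lesssim J(W)$ for an absolute constant $c_0>0$.*

*Proof.* Revealing $e$ in addition to a set $S$ raises the total correlation by $I(A_e;A_S)$, which increases with $S$. This gives the first claim. Replacing the blanks of $W^c$ by draws from $M$ produces $cW$, which gives the second.

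The identity in the third claim is the chain rule. Also
$$N\,I(X_e;A_e)=m\,\mathrm{KL}(P\|M)+(N-m)\,\mathrm{KL}(Q\|M).$$
Since $P,Q\le NM$, the two bounds follow from Lemmas 9.1 and 9.2. □

The next result says that total correlation is stable. It uses the fact that all members of $\mathcal X$ are isomorphic.

**Proposition 2.2.** *Suppose $\mathrm{KL}(R\|\mathbb P_W)\le D$, where $D\ge1$. Then $N\,\mathrm{KL}(M_R\|M)\le D$ and*
$$|T(R)-T(W)|\lesssim D+\sqrt{D\,J(W)}.$$

*Proof.* For $f>0$, the AM–GM inequality gives
$$\mathbb E_W\prod_ef(A_e)=(Pf)^m(Qf)^{N-m}\le(Mf)^N.$$
The first claim now follows from the variational formula (R1) of Section 10.

For the second claim, put $W_1=(1-1/N)W$. Since $\mathbb P_{W_1}\ge\mathbb P_W/4$, both $R$ and $\mathbb P_W$ are within divergence $D+2$ of $\mathbb P_{W_1}$. It therefore suffices to prove the claim for $W_1$. So we may assume that $\ell_1=\log(P/M)$ and $\ell_0=\log(Q/M)$ are bounded by $\log N$ in absolute value.

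Write $J=J(W)$ and define
$$F(A)=\log\frac{d\mathbb P_W}{dM^{\otimes N}}(A)=\log\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\exp\sum_e\ell_{x_e}(A_e).$$
Then $\mathbb E_WF=T(W)$, and the first claim gives $|\mathbb E_RF-T(R)|\le D$.

The function $F$ is invariant under permutations of the nodes. Its law is therefore unchanged if we fix $X$, after which the colours are independent. Let $F^{(e)}$ be its value when $A_e$ is resampled, and put
$$V=\sum_e\mathbb E'(F-F^{(e)})_+^2,$$
where $\mathbb E'$ averages over the new colour. We have $|F-F^{(e)}|\le2\log N$.

Now $F$ is convex in the array $(\ell_b(A_e))_{b,e}$, with partial derivatives $g_e$ and $1-g_e$. Hence
$$V\le2\,\mathbb E[U\mid A]+2\sum_e\big(g_e\,\mathbb E'\ell_1^2+\mathbb E'\ell_0^2\big),\qquad U=\sum_e\ell_{X_e}(A_e)^2,$$
where $\mathbb E[U\mid A]$ is the posterior mean.

With $\lambda=\Delta/M$, we have $\ell_1^2\lesssim\min(\lambda^2,1)$ and $\ell_0^2\lesssim\rho^2\lambda^2\lesssim\rho\psi(\lambda)$. Since $\sum_eg_e=m$, the second term in the bound on $V$ is $\lesssim J$. Likewise $\mathbb EU\lesssim J$.

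Given $X$, the summands of $U$ are independent and at most $\log^2N$. The function $\mathbb E[U\mid A]$ is also permutation invariant. Jensen's inequality therefore gives $\log\mathbb Ee^{\vartheta V}\lesssim J$ for $\vartheta=1/(2\log^2N)$.

For $|s|\le1/(4\log N)$, (R2) followed by (R1) yields
$$\mathrm{Ent}(e^{sF})\le es^2\,\mathbb E[Ve^{sF}]\le\frac{es^2}{\vartheta}\Big(\mathrm{Ent}(e^{sF})+\mathbb Ee^{sF}\log\mathbb Ee^{\vartheta V}\Big).$$
Here $es^2/\vartheta\le1/2$, so $\mathrm{Ent}(e^{sF})\lesssim s^2J\,\mathbb Ee^{sF}$. Integrating in $s$ gives $\log\mathbb Ee^{s(F-\mathbb EF)}\lesssim s^2J$. By (R1),
$$|\mathbb E_RF-\mathbb E_WF|\lesssim D/|s|+|s|J.$$
Optimizing over the permitted range of $s$ finishes the proof. □

## 3 Recovery in the General Setting

In both theorems, $C$ is a large absolute constant and $n^{-1/C}\le\varepsilon\le1/\log n$. The guarantee is
$$\mathrm{ov}(\hat x,W)\ \ge\ \mathrm{ov}^*(W^{1-\varepsilon})-\varepsilon. \tag{3.1}$$

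**Theorem 3.1.** *(Arbitrary hidden graphs) For every $H$ with $\rho\le1/2$ and every class $\mathcal W$, there is an estimator returning two copies that satisfies (3.1) for all $W\in\mathcal W$ such that*

1. *$J(W)\ge\varepsilon^{-C}\mathcal C$, and*
2. *in the model $W^{1-\varepsilon}$, we have $\mathbb E\|g-g^0\|_2^2\ge\varepsilon^3m$.*

*If $\alpha(H)\le\varepsilon^C$, one copy suffices.*

The first condition is a blind version of asking that $W$ be learnable if $X$ were revealed. When the second fails, the oracle's posterior for an edge is essentially a function of that edge's own colour. For two broad families of graphs we can remove it.

**Theorem 3.2.** *Suppose $\rho\le1/2$ and $\alpha(H)\le\varepsilon^C$.*

*(a) If $H$ is regular on all $n$ nodes and $\mathcal C\le\varepsilon^Cn$, then an estimator returning one copy satisfies (3.1) for every $W\in\mathcal W$.*

*(b) If $\log|\mathcal X|\le\varepsilon^Cm$, then an estimator returning one copy satisfies (3.1) for every $W\in\mathcal W$ with $J(W)\ge\varepsilon^{-C}\mathcal C$.*

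Part (a) applies to perfect matchings, Hamiltonian cycles, and block models with any number $2\le K\le n/2$ of equal clusters. With up to $n/\log^{C+2}n$ colours it places no condition on $P,Q$. With $n^{1-c}$ colours, $\varepsilon$ can be polynomially small. Part (b) includes cliques with between $\mathrm{polylog}\,n$ and $n/\mathrm{polylog}\,n$ nodes.

The oracle's handicap is mild. In the sparse model of [1], turning blanks into non-edges simply multiplies all the probabilities $P_l,Q_l$ with $l\ge1$ by $1-\varepsilon$. In general, monotonicity shows that $\mathrm{ov}^*(W^t)-\mathrm{ov}^*(W^{t(1-\varepsilon)})\le\sqrt\varepsilon$ outside a set of $t$ of measure $\sqrt\varepsilon$.

Both theorems follow from the next proposition.

**Proposition 3.3.** *For each $a>0$ there is $C$ such that the following holds when $n^{-1/C}\le\varepsilon\le1/\log n$. Some estimator returning two copies satisfies (3.1) for all $W\in\mathcal W$ with*
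$$J(W)\ge\varepsilon^{-C}\mathcal C\quad\text{and}\quad T(W^{1-\varepsilon/2})\ge\varepsilon^aJ(W). \tag{3.2}$$
*If $\alpha(H)\le\varepsilon^C$, one copy suffices.*

There are three steps. Section 4 compares two models that explain the same data. Section 5 turns this comparison into an estimator. Section 6 verifies (3.2).

In Sections 4 and 5, hidden exponents may depend on $a$. We set
$$\theta=\varepsilon^{C/16},\qquad\delta=\theta^8,\qquad J_0=\varepsilon^{-C}\mathcal C,$$
so that $\delta^2J_0=\mathcal C\geq 1$. We take $C$ so large that the positive powers of $\theta$ below dominate all hidden factors.

## 4 Estimation

Let $R$ be a law for $A$. In this section $\mathbb E$ averages over $A\sim R$ and a uniform pair $e$, whose index we drop. Let $r$ be the law of $A_e$ given $A_{-e}$ under $R$. Primes denote quantities computed from a second model $W'$.

**Proposition 4.1.** *Suppose that $W$ satisfies*
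$$J(W)\gtrsim J_0,\qquad T(W)\gtrsim J(W),\qquad \mathbb E\pi\lesssim\rho,$$
$$\mathrm{KL}(R\|\mathbb P_W)\lesssim\delta^2J_0,\qquad N\,\mathbb E\,\mathrm{KL}(r\|p)\lesssim\delta^2J_0,$$
*and that $W'$ satisfies the same conditions. Then one of the following holds:*

*(i) $\mathbb E(g-g')^2\lesssim\theta^{1/6}\rho$;*

*(ii) $-\mathbb Euu'\ge\frac34(\mathbb Eu^2\,\mathbb Eu'^2)^{1/2}$ and $-\mathbb Euu'\gtrsim\theta\rho$.*

The idea is as follows. Equal predictions mean $u\Delta\approx u'\Delta'$, so $\Delta\approx c\Delta'$ for some scalar $c$ on the colours that matter. If $0<c<1$, then $W$ is a noisier version of $W'$ and has strictly less total correlation. But both models have nearly the total correlation of $R$. So $c$ is close to $1$ or is negative.

### 4.1 Proof

By symmetry, assume $J(W)\le J(W')=:J'=mj'$. Put
$$\bar M=\frac{M+M'}2,\qquad\lambda=\frac\Delta{\bar M},\qquad\lambda'=\frac{\Delta'}{\bar M},\qquad w=u\lambda,\qquad w'=u'\lambda'.$$
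In expectations involving $\lambda$ or $\lambda'$, the colour is drawn from $\bar M$, independently of $(u,u')$.

Proposition 2.2 gives $h^2(M,M')\lesssim\delta^2\rho j'$. Call a colour *balanced* if $M,M'\ge\bar M/2$ there. On unbalanced colours $\bar M\lesssim\phi(M,M')$, and everywhere $|\Delta|,|\Delta'|\le2\bar M/\rho$. Hence
$$\int_{\text{unbalanced}}(|\Delta|+|\Delta'|)\lesssim\delta^2j'. \tag{4.1}$$
It follows that $\mathbb E\psi(\lambda)\lesssim j'$ and $j'\lesssim\mathbb E\psi(\lambda')\lesssim j'$. We also have
$$\lambda,\lambda'\ge-4,\qquad \mathbb E|u|+\mathbb E|u'|\lesssim\rho,\qquad \mathbb E\psi(w)+\mathbb E\psi(w')\lesssim\rho j'.$$

#### 4.1.1 The predictions agree and are not trivial

Let $\xi=(w-w')^2/(1+|w|+|w'|)$. Since $p-p'=M-M'+\bar M(w-w')$, we have
$$\bar M\xi\lesssim\phi(p,p')+\phi(M,M').$$
Both $p$ and $p'$ are close to $r$, so $\mathbb E\xi\lesssim\delta^2\rho j'$. Considering separately whether $|w|+|w'|\le2$ gives
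$$\psi(w-w')\lesssim\xi+\sqrt{\xi(\psi(w)+\psi(w'))}.$$
By Cauchy–Schwarz,
$$\mathbb E\psi(w-w')\lesssim\delta\rho j'. \tag{4.2}$$

Put $k(r,q)=r\log(r/q)-r+q$. Lemma 9.2 gives $k(r,M)\lesssim k(r,p)+\phi(p,M)$. On balanced colours $\phi(p,M)\lesssim\bar M\psi(w)$, and elsewhere $\phi(p,M)\le|u\Delta|$. Thus, for any set $B$ of colours,
$$\mathbb E\int_Bk(r,M)\lesssim\mathbb E[\psi(w);B]+\delta^2\rho j'. \tag{4.3}$$

The chain rule and convexity give $T(R)\le N\,\mathbb E\,\mathrm{KL}(r\|M)$. Proposition 2.2 gives $T(R)=T(W')+\tilde O(\delta J')\gtrsim J'$. Taking $B$ to be all colours in (4.3), we obtain
$$\mathbb E\psi(w)\gtrsim\rho j'. \tag{4.4}$$
In particular, $\mathbb E|u|\gtrsim\rho$.

#### 4.1.2 Proportionality

In a sparse graph, $|u|$ may be of order $\rho$, of order $1$, or anything between. We work at the largest significant scale. Let $u_0$ be the largest $v\in[0,1]$ such that $\mathbb E[|u|;|u|\ge v]\ge\theta\rho$. Then $\mathbb E[|u|;|u|>u_0]\le\theta\rho$, and consequently $u_0\gtrsim\rho$.

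Define $\psi_0(x)=\psi(u_0x)/u_0$, so that $u_0\psi\le\psi_0\le\psi$. For any function $f$ of the colour, splitting at $|u|=u_0$ gives
$$\mathbb E\psi(uf)\lesssim\rho\,\mathbb E\psi_0(f)+\theta\rho\,\mathbb E\psi(f). \tag{4.5}$$
Set
$$c=\frac{\mathbb E[u'\,\mathrm{sgn}\,u;\ |u|\ge u_0]}{\mathbb E[|u|;\ |u|\ge u_0]},\qquad z=\lambda-c\lambda'.$$
Apply Jensen's inequality to $\mathrm{sgn}(u)(w-w')$ on the event $|u|\ge u_0$, with the colour fixed. Since the conditional mean of $|u|$ is at least $u_0$,
$$\mathbb E\psi(w-w')\ge\mathbb E[|u|;|u|\ge u_0]\;\mathbb E\psi_0(z).$$
Together with (4.2), (4.4) and (4.5), this gives
$$\mathbb E\psi_0(z)\lesssim\delta j'/\theta,\qquad\mathbb E\psi_0(\lambda)\gtrsim j'. \tag{4.6}$$
Therefore $\mathbb E\psi(c\lambda')\gtrsim j'$, and so $|c|\gtrsim1$. The definition of $c$ gives $|c|\lesssim1/\theta$.

#### 4.1.3 A negative factor

Suppose $c<0$. At each colour, either $|z|\ge|\lambda|/2$, or else $\lambda\lambda'<0$ and $|\lambda|\le2|c\lambda'|$. In the second case one of $\lambda,\lambda'$ lies in $[-4,0]$, so $|\lambda\lambda'|\lesssim\psi(\lambda)+\psi(\lambda')$. Since $\psi_0(\lambda)\le u_0\lambda^2$, both cases give
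$$\psi_0(\lambda)\lesssim\psi_0(z)+u_0|c|\big(\psi(\lambda)+\psi(\lambda')\big).$$
By (4.6), $u_0|c|\gtrsim1$. Hence $u_0\gtrsim\theta$ and $\mathbb E\psi(z)\lesssim\delta j'/\theta^2$.

The identity $(cu-u')\lambda'=w-w'-uz$ now shows that $\mathbb E\psi(cu-u')\lesssim\delta\rho/\theta^2$. As $|cu-u'|\lesssim1/\theta$, we obtain
$$\mathbb E(cu-u')^2\lesssim\theta^5\rho.$$
On the other hand, $u_0\theta\rho\le\mathbb Eu^2\lesssim\rho$. So both $|c|\,\mathbb Eu^2$ and $c^2\,\mathbb Eu^2$ are $\gtrsim\theta\rho$. This proves (ii).

#### 4.1.4 A positive factor is close to one

Suppose $c>0$. We first merge the colours on which (4.6) says too little. Let
$$B=\{|\lambda|\le\theta/u_0\}\ \text{ if }u_0\le\theta^2,\qquad B=\emptyset\ \text{ otherwise}.$$
A tilde means that $B$ has been merged into a single colour.

**Claim 1.** *The function $\tilde z=(\tilde\Delta-c\tilde\Delta')/\tilde{\bar M}$ satisfies $\mathbb E\psi(\tilde z)\lesssim\theta j'$.*

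If $u_0>\theta^2$, this follows from (4.6). Otherwise, consider a colour outside $B$, where $|\lambda|>1$. If $|z|\le\theta|\lambda|$, then $|z|\le2\theta\psi(\lambda)$. If not, then $u_0|z|\ge\theta^2$, and so $|z|\le2\psi_0(z)/\theta^2$. Thus $\mathbb E[|z|;B^c]\lesssim\theta j'$. Since $\mathbb Ez=0$, the merged colour contributes at most the same amount to $\mathbb E|\tilde z|$.

**Claim 2.** *Both $T(\tilde W)$ and $T(\tilde W')$ equal $T(W')+\tilde O(\sqrt\theta J')$.*

On $B$ we have $\psi_0(\lambda)\le2\theta\psi(\lambda)$. By (4.3) and (4.5),
$$N\,\mathbb E\int_Bk(r,M)\lesssim\theta J'.$$
Let $W_B$ be the model obtained from $W$ by redrawing each colour in $B$ from $M(\cdot\mid B)$. Then $T(W_B)=T(\tilde W)$.

Apply the chain rule, revealing all merged colours first and then the original colours one at a time. By convexity, conditioning each term on all the other pairs can only increase it. Hence
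$$\mathrm{KL}(R\|\mathbb P_{W_B})\le\mathrm{KL}(\tilde R\|\mathbb P_{\tilde W})+N\,\mathbb E\big[r(B)\,\mathrm{KL}\big(r(\cdot\mid B)\,\|\,M(\cdot\mid B)\big)\big].$$
The expression in brackets is at most $\int_Bk(r,M)$, so the right side is $\lesssim\theta J'$. Now apply Proposition 2.2 to $R$ with the models $W'$ and $W_B$, and to $\tilde R$ with the models $\tilde W$ and $\tilde W'$. The claim follows.

**Claim 3.** *$|c-1|\lesssim\theta^{1/3}$.*

Suppose $c\le1-\theta^{1/3}$. We compare $\tilde W$ with $c\tilde W'=(P_c,Q_c)$, dropping tildes from the densities. For $b\in\{1-\rho,-\rho\}$, the corresponding densities are
$$f=M+b\Delta,\qquad f_c=M'+bc\Delta'\ge(1-c)M'.$$
On balanced colours,
$$\phi(f,f_c)\lesssim\frac{\phi(M,M')+|b|\bar M\psi(z)}{1-c}.$$
On the others, $\phi(f,f_c)\le f+f_c\lesssim(1+|b|/\rho)\,\phi(M,M')$. Claim 1 therefore gives
$$m\,h^2(P,P_c)+(N-m)\,h^2(Q,Q_c)\lesssim\theta^{2/3}J'.$$

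Consider the model whose densities are proportional to $\sqrt{PP_c}$ and $\sqrt{QQ_c}$. The divergences from the normalized geometric mean of $f,f_c$ to $f$ and to $f_c$ sum to $-2\log\int\sqrt{ff_c}$. So the law of this model is within divergence $\tilde O(\theta^{2/3}J')$ of both $\mathbb P_{\tilde W}$ and $\mathbb P_{c\tilde W'}$. By Propositions 2.2 and 2.1,
$$T(\tilde W)=T(c\tilde W')+\tilde O(\theta^{1/3}J')\le c\,T(\tilde W')+\tilde O(\theta^{1/3}J').$$
Claim 2 and $T(W')\gtrsim J'$ now give $1-c\lesssim\theta^{1/3}$.

If $c>1$, compare $\tilde W'$ with $c^{-1}\tilde W$ in the same way, using $\psi(\tilde z/c)\le\psi(\tilde z)$. This proves the claim.

#### 4.1.5 The posteriors agree

By Claim 3 and (4.6), $\mathbb E\psi_0(\lambda-\lambda')\lesssim\theta^{1/3}j'$. Using (4.5) and $u_0\gtrsim\rho$, we get
$$\mathbb E\psi(u(\lambda-\lambda'))+\mathbb E\psi(\rho(\lambda-\lambda'))\lesssim\theta^{1/3}\rho j'.$$
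The identity $(u-u')\lambda'=w-w'-u(\lambda-\lambda')$ then gives $\mathbb E\psi(u-u')\lesssim\theta^{1/3}\rho$.

Since $j'\le2$, Lemma 9.3 shows that $\mathbb E\int p\,(g-g')^2\lesssim\theta^{1/6}\rho$. Finally, $r\le2p+2\phi(r,p)$, so the same bound holds with $r$ in place of $p$. This is (i). □

## 5 Controlling the Loss of Overlap

We prove Proposition 3.3. By the minimax theorem (R3), it suffices to attain (3.1) on average under each finitely supported prior on the models satisfying (3.2). Fix such a prior. Since $W$ and $X$ are independent, $I(W;A)\le I(W;A\mid X)\le\mathcal C$.

**Stage 1. Blank some pairs.** The function $t\mapsto I(W;A^t)$ has derivative $\sum_eI(W;A_e\mid A^t_{-e})$. Choose $t\in[1-\varepsilon/2,1]$ at which this is at most $2\mathcal C/\varepsilon$, and keep each colour with probability $t$. From now on, $A$ and all models refer to the blanked graph. Thus
$$I(W;A)+\sum_eI(W;A_e\mid A_{-e})\lesssim\delta^2J_0. \tag{5.1}$$
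The oracle for this graph is at least as good as the oracle in (3.1).

**Stage 2. Compare posterior draws.** Let $W_1$ be the true model, and draw $W_2,W_3$ independently from the posterior. The three are independent given $A$, and each $(W_i,A)$ has the law of $(W,A)$. Let $R$ be the law of $A$ given the triple.

For any function $Z$ of $A$, subadditivity of entropy gives
$$I(W_1,W_2,W_3;A\mid Z)\le3\,I(W;A\mid Z).$$
Take $Z$ constant, and then $Z=A_{-e}$. By (5.1), both $\mathrm{KL}(R\|\mathbb P_{W_i})$ and $N\,\mathbb E\,\mathrm{KL}(r\|p_i)$ have mean $\lesssim\delta^2J_0$ over the triple. Also, $\mathbb E\pi_i$ has mean $\rho$.

For a fixed model, Pinsker's inequality and conditional independence give
$$\mathbb E\|g-\pi\|_2^2\le\sum_eI(X;A_e\mid A_{-e})\le I(X;A)\le n\log n.$$
Call a triple *good* if all three models satisfy the hypotheses of Proposition 4.1 and $\mathbb E(g_i-\pi_i)^2\lesssim1/n$. By Markov's inequality, we can choose the hidden factors so that the triple is good with probability at least $1-\varepsilon^2/100$.

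Call two posterior vectors *close* if their distance is at most $\varepsilon\sqrt m/4$. Under alternative (i), they are close with $R$-probability at least $1-\varepsilon^2/100$.

**Two copies.** Alternative (ii) cannot hold for all three pairs, because three unit vectors cannot have all inner products below $-1/2$. So the three posterior vectors are pairwise not close with probability at most $\varepsilon^2/50$.

Given $A$, choose two models so as to minimize the posterior probability $q$ that $g_1$ is close to neither of their posterior vectors. Three independent draws are pairwise not close with conditional probability at least $q^2$. Hence $\mathbb Eq\le\varepsilon/7$.

Output the oracle's answer for each chosen model. By (2.1), the average loss of overlap is at most $\varepsilon/7+\sqrt2\varepsilon/4<\varepsilon$.

**One copy.** Suppose $\alpha(H)\le\varepsilon^C$. We show that every pair in a good triple satisfies $\mathbb Euu'\ge-\tilde O(\theta^2\rho)$, which excludes (ii).

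If $\rho\le\theta^2$, this follows from $uu'\ge-\rho(|u|+|u'|)$. Otherwise, note that $g,g'$ are convex combinations of copies, so $\mathbb E(g-\rho)(g'-\rho)\ge-\alpha\rho$. Replacing $g,g'$ by $\pi,\pi'$ costs $\tilde O(\sqrt{\rho/n})$. This is $\tilde O(\theta^2\rho)$, because $n\ge\theta^{-16}$.

Therefore $g_1$ and $g_2$ are close with probability at least $1-\varepsilon^2/50$. Output the oracle's answer for $W_2$ and apply (2.1). □

## 6 Checking the Total Correlation

Put $V=W^{1-\varepsilon}$. In this section $A,g,g^0,M,\Delta$ refer to $V$. Write $\lambda=\Delta/M$ and $j=J(V)/m$.

### 6.1 Proof of Theorem 3.1

Let $\kappa=N\,I(A_e;A_{-e})/J(V)$. Then
$$\mathbb E\psi(u\lambda)\lesssim\mathbb E\,h^2(p,M)\le\kappa\rho j,$$
and hence $\mathbb E\psi(u)\lesssim\kappa\rho$. Apply Lemma 9.3 with the same model twice and $\pi'=\rho$. Condition 2 gives
$$\varepsilon^3\rho\le\mathbb E(g_e-g_e^0)^2\lesssim(\kappa+\sqrt\kappa)\rho.$$
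Thus $\kappa\gtrsim1$. By Proposition 2.1,
$$T(W^{1-\varepsilon/2})\ge\tfrac\varepsilon2\,\kappa J(V)\gtrsim J(W).$$
So (3.2) holds with an absolute constant $a$. □

### 6.2 Proof of Theorem 3.2

Every copy has overlap at least $\rho-\alpha$. We may therefore assume $\mathrm{ov}^*(V)>\rho+\varepsilon/2$, since otherwise (3.1) holds for every estimator. It remains to verify (3.2).

**The signal.** Suppose $H$ is $d$-regular. For a fixed copy $x$, transposing two nodes of $X$ changes $|x\cap X|$ by at most $4d$. Since $m=nd/2$, (R4) and (R1) show that every estimator satisfies
$$\mathbb E|\hat x\cap X|/m\le\rho+O\Big(\sqrt{I(X;A)/n}\Big). \tag{6.1}$$
Therefore $J(W)\gtrsim I(X;A)\gtrsim n$. After enlarging $C$, this gives the first half of (3.2) in case (a). In case (b) it is assumed.

**The total correlation.** By Cauchy–Schwarz, $\mathbb E\|g-\rho\|_2^2\ge\varepsilon^2m/4$. If condition 2 of Theorem 3.1 holds, Section 6.1 applies. Otherwise $\mathbb E\|g^0-\rho\|_2^2\gtrsim m$. As $g^0-\rho=\rho(1-\rho)\lambda$, this means
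$$\rho\,\mathbb E_M\lambda^2\gtrsim1. \tag{6.2}$$
Hence $j\gtrsim1$. Proposition 2.1 gives $T(V)\ge c_0mj-\log|\mathcal X|$. In case (b) this is $\gtrsim m\ge J(W)/2$. In case (a), $\log|\mathcal X|\le n\log n$, so the same conclusion holds unless $d\lesssim1$.

It remains to treat a regular graph with $d\lesssim1$. Let $B=\{\lambda\ge\eta/\rho\}$. Colours outside $B$ contribute at most $2\eta+4\rho$ to (6.2). For a suitable $\eta\gtrsim1$, we therefore have $\Delta(B)\gtrsim1$ and $M(B)\lesssim1/n$.

Split the nodes into two halves. For $v$ in the first half, let $D_v$ count the pairs from $v$ to the second half whose colour lies in $B$. For distinct pairs $e,f$ meeting at $v$,
$$\mathrm{Cov}(1_B(A_e),1_B(A_f))=-\Delta(B)^2\,\frac{d(n-1-d)}{(n-1)^2(n-2)}.$$
The means of $D_v(D_v-1)$ under $\mathbb P_V$ and $M^{\otimes N}$ therefore differ by $\gtrsim1$. The fourth moment of $D_v$ is $\lesssim1$ under both laws. By Cauchy–Schwarz, the two laws of $D_v$ have squared Hellinger distance $\gtrsim1$.

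Different $v$ use disjoint sets of pairs, and divergence from a product measure is superadditive. Hence $T(V)\gtrsim n\gtrsim J(W)$. □

## 7 Continuous Distributions

No discretization is needed, since the class enters only through $\mathcal C$. Suppose every distribution occurring in $\mathcal W$ is within KL divergence $\eta$ of a member of a finite set $\mathcal N$. Comparing with the uniform mixture over $\mathcal N^2$, as in [14], gives
$$I(W;A\mid X)\le2\log|\mathcal N|+N\eta.$$

**Corollary 7.1.** *Let $P,Q$ have densities on $[0,1]^d$ that lie in a fixed Hölder ball of order $s>d/2$ and are bounded below by a fixed positive constant. Let $H$ be a perfect matching, a Hamiltonian cycle, or a block model with $2\le K\le n/2$ equal clusters. For large $n$, an estimator returning one copy satisfies (3.1) for all such $P,Q$, with $\varepsilon=n^{-c}$ and $c=c(s,d)>0$.*

*Proof.* The class has a sup-norm $\gamma$-net of log-cardinality $O(\gamma^{-d/s})$, and the lower bound on the densities gives $\eta=O(\gamma^2)$. Taking $\gamma=N^{-s/(2s+d)}$ yields $\mathcal C=O(n^{2d/(2s+d)})$. The exponent is below $1$, so Theorem 3.2(a) applies. □

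This includes the Lipschitz densities of [1, Section 8]. It needs no regularity of the normalized difference between them.

## 8 Limits of Adaptation

We show that the list of two and condition 2 cannot simply be removed, and that the number of colours in Theorem 3.2(a) is optimal up to logarithms. Take $\varepsilon=1/\log n$.

**One copy can fail.** Let $H$ be self-complementary, and let $P,Q$ be distinct point masses. The models $(P,Q)$ and $(Q,P)$ give the same law for $A$, and the overlaps of any single copy under the two models sum to $1$. The oracle's overlap is at least $1-\varepsilon$ in both. So Theorem 3.2(b) needs a condition on $\alpha$.

**Condition 2 is needed.** Let $H$ be a matching with $m=\lfloor n^{1/3}\rfloor$ edges, and use colours $0,\dots,100$. For $1\le i\le100$, define $W_i$ by $P(i)=0.1$, $P(0)=0.9$, $Q(i)=0$, and $Q(l)=0.1\rho$ for $l\notin\{0,i\}$. The oracle has overlap at least $0.1-o(1)$.

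The law of $X$ is within $o(1)$ in total variation of a uniform $m$-set. By (R5), each $\mathbb P_{W_i}$ is within $0.1+o(1)$ of one common law, in which the nonzero colours have independent Poisson$(0.1m)$ counts and uniform positions.

Under that law, a copy contains at most $0.01m$ pairs of colour $i$ on average over $i$. There are at most $0.2m$ such pairs with high probability, so passing to $W_i$ adds at most $(0.02+o(1))m$. Only $o(m)$ planted edges of colour $0$ are found. Thus, for some $i$, even a list of two has overlap at most $0.06+o(1)$.

**Proposition 8.1.** *Let $H$ be regular of degree at least $2\log^2n$, and allow $2L$ colours with $L\ge n\log^5n$. For every estimator returning one copy, there is a model $W$ with $\mathrm{ov}^*(W^{1-\varepsilon})=1-o(1)$ and $\mathrm{ov}(\hat x,W)\le\rho+o(1)$.*

*Proof.* We use the standard random-sign construction. Let $Q$ be uniform on the colours $(l,\pm)$, and let $P(l,\pm)=(1\pm\gamma s_l)/(2L)$, where $s\in\{\pm1\}^L$ and $m\gamma^2=n\log^2n$.

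In the blanked oracle model, a fixed copy that misses $k$ edges of $X$ has likelihood at least that of $X$ with probability at most $e^{-k\gamma^2/8}$. A union bound over at most $n!$ copies gives almost exact recovery.

Now draw $s$ uniformly, and let $s'$ be an independent copy. Bounding divergence by $\log(1+\chi^2)$ gives
$$I(X;A)\le\log\mathbb E\big(1+\gamma^2\langle s,s'\rangle/L\big)^m\le\frac{m^2\gamma^4}{2L}=o(n).$$
Apply (6.1). □

## 9 Technical Lemmas

**Lemma 9.1.** *The function $\psi$ is even, convex, and within a factor $2$ of $\min(|x|,x^2)$. It satisfies*
$$\psi(x+y)\le2\psi(x)+2\psi(y),\qquad\psi(v)\psi(x)\le\psi(vx)\le\max(|v|,v^2)\,\psi(x).$$
*For $p,q\ge0$ and $b$ between them, $\phi(p,q)$ is within a factor $4$ of $(p-q)^2/(b+|p-q|)$.*

*Proof.* For $x\ge0$ we have $\psi(x)=x-1+1/(1+x)$, which gives convexity. The inequalities for products follow by comparing denominators. The one for sums follows from convexity and $\psi(2x)\le4\psi(x)$. Finally, $b+|p-q|$ lies between $\max(p,q)$ and $2\max(p,q)$. □

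**Lemma 9.2.** *We have $\phi(r,q)\le k(r,q)\le O(1+\log_+(r/q))\,\phi(r,q)$. If $p\le Nq$, then $k(r,q)\lesssim k(r,p)+\phi(p,q)$.*

*Proof.* The first statement is the standard comparison of $x\log x-x+1$ with $(\sqrt x-1)^2$. If $r\le4p$, it gives
$$k(r,q)\lesssim\phi(r,q)\le2\phi(r,p)+2\phi(p,q).$$
If $r>4p$, then $k(r,q)\le k(r,p)+r\log N+q$. Now use $r\le4k(r,p)$ and $q\le2p+2\phi(p,q)$. □

**Lemma 9.3.** *Take two models and random $\pi,\pi'\in[0,1]$ with $\mathbb E\pi\lesssim\rho$. Use the notation of Section 4.1, and view $g=\pi P/p$ and $g'=\pi'P'/p'$ as functions of the colour. Put*
$$s=\frac{|M-M'|}{\bar M}+|u-u'|+\rho|\lambda-\lambda'|+|w-w'|,\qquad S=\mathbb E\psi(s).$$
*Then $\mathbb E\int p\,(g-g')^2\lesssim S+\sqrt{\rho S}$.*

*Proof.* Since $\pi P=\pi M+(1-\rho)(\rho\Delta+u\Delta)$,
$$p\,|g-g'|\le|\pi P-\pi'P'|+|p-p'|\lesssim\bar Ms.$$
As $|g-g'|\le1$, we get $p(g-g')^2\lesssim\bar M\psi(s)$ whenever $p\ge\bar M/4$ or $s\ge1$.

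In the remaining case $M\ge\bar M/2$, and so $|w|\ge1/4$. This event has probability $\lesssim\mathbb E\psi(w)\lesssim\rho$. By Cauchy–Schwarz it contributes $\lesssim\sqrt{\rho S}$. □

## 10 Reference Results

### 10.1 Existing Results from Literature

**(R1)** *(Donsker–Varadhan; see [15].)* $\mathrm{KL}(R\|P)=\sup_f\{\mathbb E_Rf-\log\mathbb E_Pe^f\}$.

**(R2)** *([15].)* Let $G$ be a bounded function of independent variables, and let $G^{(e)}$ be its value when variable $e$ is resampled. With $\mathrm{Ent}(Y)=\mathbb EY\log Y-\mathbb EY\log\mathbb EY$,
$$\mathrm{Ent}(e^G)\le\tfrac12\sum_e\mathbb E\big[(e^G-e^{G^{(e)}})(G-G^{(e)})\big].$$

**(R3)** *(A consequence of [16].)* In a dominated experiment with finitely many actions and bounded loss, the minimax risk over randomized rules is attained. It equals the supremum of the Bayes risks over finitely supported priors. Indeed, the rules form a convex weak\*-compact set on which each risk is affine and continuous.

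**(R4)** *([17].)* If a function $f$ of a uniform permutation of $n$ points changes by at most $b$ under a transposition, then $\log\mathbb Ee^{s(f-\mathbb Ef)}=O(s^2nb^2)$.

**(R5)** *([18].)* The total variation distance between $\mathrm{Bin}(m,s)$ and $\mathrm{Poisson}(ms)$ is at most $s$.

## References

[1] Detecting communities on colourful and weighted graphs. Manuscript, January 2016.

[2] E. Abbe and C. Sandon. Recovering communities in the general stochastic block model without knowing the parameters. arXiv:1506.03729.

[3] C. Gao, Z. Ma, A. Y. Zhang, and H. H. Zhou. Achieving optimal misclassification proportion in stochastic block model. arXiv:1505.03772.

[4] S.-Y. Yun and A. Proutiere. Optimal cluster recovery in the labeled stochastic block model. arXiv:1510.05956.

[5] M. Xu, V. Jog, and P.-L. Loh. Optimal rates for community estimation in the weighted stochastic block model. arXiv:1706.01175.

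[6] K. Ariu, A. Proutiere, and S.-Y. Yun. Revisiting instance-optimal cluster recovery in the labeled stochastic block model. arXiv:2306.12968.

[7] J. Ding, Y. Wu, J. Xu, and D. Yang. The planted matching problem: sharp threshold and infinite-order phase transition. arXiv:2103.09383.

[8] V. Bagaria, J. Ding, D. Tse, Y. Wu, and J. Xu. Hidden Hamiltonian cycle recovery via linear programming. *Operations Research*, 2020.

[9] D. Lee, F. Pernice, A. Rajaraman, and I. Zadik. The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.

[10] Z. Hou and J. Liu. Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335.

[11] W. Huleihel. Recovery of planted subgraphs. arXiv:2607.00897.

[12] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. Weinberger. Universal discrete denoising: known channel. *IEEE Transactions on Information Theory*, 2005.

[13] C. Méasson, A. Montanari, and R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Transactions on Information Theory*, 2008.

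[14] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

[15] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[16] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

[17] B. Maurey. Construction de suites symétriques. *Comptes Rendus de l'Académie des Sciences*, 1979.

[18] A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 1984.
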